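# The Sample Complexity of Reward-Mixing MDPs Has Exponent Θ(M^{2/3})

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-mixing Markov decision process (RMMDP), each episode is governed by one of $M$ hidden reward models. With $S$ states and $A$ actions, the number of episodes needed for learning was known to lie between $(SA)^{\Omega(\sqrt M)}$ and $(SA)^{O(M)}$. We show that, for fixed horizon and accuracy, the worst-case exponent is $\Theta(M^{2/3})$. The main step is an extremal result: the highest order of a parity that a mixture of $M$ product distributions can hide from all lower moments is $\Theta(M^{2/3})$. Our construction combines families of product laws that are additive across coordinates. It also raises the statistical query lower bound for learning mixtures of $M$ products on $n$ bits from $n^{\Omega(\sqrt M)}$ to $n^{\Omega(M^{2/3})}$.

## 1 Introduction

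An RMMDP models repeated interaction with users who share the same dynamics but have different, unobserved preferences [4]. Rewards within an episode are correlated through the hidden user type. A good policy exploits these correlations, so the learner must discover them.

The cost of learning depends on how many actions must be played together before a correlation becomes visible. Kwon, Efroni, Caramanis and Mannor [3] proved an upper bound in which $SA$ has exponent $2M-1$. Using a construction of Chen and Moitra [2], they also proved a lower bound with exponent $\Omega(\sqrt M)$. This leaves the following question.

*How does the exponent of $SA$ grow with the number of hidden reward models?*

Our construction has a parallel in multi-agent control. To prove regret lower bounds for stochastic shortest paths, Chavan, Trivedi and Hemachandra [1] write a law on the $2^n$ joint states of $n$ agents as a sum of $n$ one-agent terms. A similar additive form appears here with time steps in place of agents. Four difficulties arise in our problem.

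(i) **Exponentially many equations.** Hiding a parity of order $d$ requires $2^d-2$ moments to vanish. We use curves along which the product law is additive, so that each curve contributes only $d$ dimensions.

(ii) **Positive weights.** Solutions with signed weights are easy to find, but they are not mixtures. We obtain positive weights by joining about $\sqrt d$ additive families with one further curve.

(iii) **Unstructured mixtures.** The converse must cover every mixture. We prove a dimension inequality for spaces of multilinear functions and evaluate it along a random walk.

(iv) **Restricted exploration.** The learner cannot choose its states freely. We exchange whole segments of a trajectory while keeping their endpoints.

Our contributions are the following.

- **Hidden parities.** A hidden parity of order $d$ needs $\Theta(d^{3/2})$ product components (Theorem 1).
- **The exponent for RMMDPs.** We improve both known exponents to $\Theta(M^{2/3})$ (Theorem 2).
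- **Statistical queries.** We improve the lower bound of [2] for mixtures of products (Corollary 1).

### 1.1 Related work

**Mixtures of product distributions.** Feldman, O'Donnell and Servedio [7] gave a polynomial-time learner for each fixed $M$. Chen and Moitra [2] hid a parity of order $d$ using $O(d^2)$ components. To our knowledge, this was the best construction.

**Latent and reward-mixing MDPs.** The case $M=2$ was treated in [4] and general $M$ in [3]. The reduction from hidden parities to RMMDPs is due to [3]. When the transitions also depend on the hidden variable, the exponent is linear in $M$ [5, 6]. Our result therefore separates the two models. We take from [6] the idea of exploring with concatenated policies.

**Algebraic tools.** Lemma 6 is modelled on Green's hyperplane restriction theorem [8]. The proof of Lemma 3 uses commuting multiplication operators, as in polynomial system solving [9]. We prove the versions needed here.

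| Reference | Setting | Upper bound on exponent | Lower bound on exponent |
|---|---|---|---|
| [5, 6] | latent MDP | $O(M)$ | $\Omega(M)$ |
| [3] | RMMDP | $2M-1$ | $\Omega(M^{1/2})$ |
| **This work** | RMMDP | $O(M^{2/3})$ | $\Omega(M^{2/3})$ |

Table 1: Exponent of $SA$ in the sample complexity.

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

We write $v_B=\prod_{i\in B}v_i$, $B+i=B\cup\{i\}$ and $B-i=B\setminus\{i\}$.

A mixture of $M$ product distributions on $\{\pm1\}^d$ is given by weights $w_m$ and means $v_i(m)\in[-1,1]$, for $m\in[M]$. We view each $v_i$ as a random variable on $([M],w)$. The mixture is a *hidden parity of order $d$ and bias $\beta\ne0$* if
$$\mathbb E\,v_B=0\quad(\emptyset\ne B\subsetneq[d]),\qquad \mathbb E\,v_{[d]}=\beta. \tag{1}$$
Equivalently, its law is $2^{-d}(1+\beta y_1\cdots y_d)$. Rescaling $v_1$ gives any bias of smaller absolute value. Let $d(M)$ be the largest order attainable with $M$ components.

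### 2.2 Problem formulation

An RMMDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state, a transition kernel $\mathbb P$ and a reward model $\theta=(w,\mu)$. Each episode draws an unobserved index $m\sim w$. At step $h$ the learner receives the reward $(1+y_h)/2$, where $y_h\in\{\pm1\}$ is drawn afresh with mean $\mu_m(s_h,a_h)$. Transitions do not depend on $m$.

**Algorithm.** The learner knows $M,S,A,H$, but neither $\mathbb P$ nor $\theta$. Policies may be randomized and may use the whole history, including rewards. A policy that ignores rewards is called *blind*.

**Performance criteria.** For $\epsilon\in(0,1)$, let $N(M,S,A,H,\epsilon)$ be the least number of episodes after which some algorithm returns an $\epsilon$-optimal policy with probability at least $2/3$ on every instance. The *exponent* $\chi(M)$ is the infimum of all $\chi$ such that $N\le C_{M,H,\epsilon}(SA)^\chi$ for all $S,A,H,\epsilon$. Here $C_{M,H,\epsilon}$ denotes a quantity that depends only on its subscripts.

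## 3 Our approach

### 3.1 Construction of hidden parities

Fix distinct reals $c_1,\dots,c_d$. For a real $b$, define the curve
$$L_b=\Big\{\Big(\frac b{x-c_1},\dots,\frac b{x-c_d}\Big):x\in\mathbb R\setminus\{c_1,\dots,c_d\}\Big\}.$$

**Lemma 1.** *On $L_b$, every multilinear polynomial $F$ equals $F(0)+\sum_i\phi_i/(x-c_i)$, with coefficients $\phi_i$ independent of $x$. If $F$ is bounded below on $L_b$, then $F=F(0)$ there.*

Take $F$ to be the probability of an outcome $y$. The product law then has one feature $\phi_i(y)$ and one parameter $1/(x-c_i)$ for each coordinate. This is our counterpart of the additive kernel of [1]. The means are rescaled into $[-1,1]$ at the end.

Let $e=\lceil\sqrt d\rceil$, and let $T_e$ be the Chebyshev polynomial of degree $e$. It takes each value in $(-1,1)$ at $e$ distinct real points. Choose distinct $b_1,\dots,b_e\in(-1,1)$ and put
$$E=\{t:T_{e+1}(t)\in\{b_1,\dots,b_e\}\},\qquad |E|=e(e+1)>d.$$
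Choose the $c_i$ in $(-1,1)\setminus T_e(E)$. Let $\Gamma$ be the union of $L_{b_1},\dots,L_{b_e}$ and the real curve
$$v_i(t)=\frac{T_{e+1}(t)}{T_e(t)-c_i},\qquad i\in[d], \tag{2}$$
with its poles omitted.

**Lemma 2.**

1. *If a multilinear $F$ is bounded below on $\Gamma$, then $F=F(0)$ on $\Gamma$ and the coefficient of $v_{[d]}$ in $F$ is zero.*
2. *The restrictions to $\Gamma$ of multilinear polynomials with $F(0)=0$ form a space of dimension at most $(2e+1)d+1$.*

**Why should the cost be $d^{3/2}$?** On the curve (2), a multilinear $F$ that is bounded below becomes a polynomial in $t$ of degree at most $d$. Each additive family costs $d$ dimensions and fixes $e+1$ values of this polynomial. About $\sqrt d$ families therefore determine it.

### 3.2 Hard-to-learn RMMDP instances

Take a hidden parity of order $d$ and bias $\beta>0$. The states $1,\dots,d$ are visited in order, followed by an absorbing state with reward zero. An action is a pair $(a,\sigma)$, with a label $a\in[\lfloor A/2\rfloor]$ and a sign $\sigma$. If $A$ is odd, one action is duplicated.

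For a secret label sequence $a^*$, set
$$\mu_m(i,(a,\sigma))=\sigma\,v_i(m)\,\mathbf 1\{a=a_i^*\}.$$
By (1), under every policy the signs $y_1,\dots,y_{d-1}$ are conditionally fair. The conditional mean of $y_d$ is
$$\beta\,\mathbf 1\{(a_1,\dots,a_d)=a^*\}\prod_{i\le d}\sigma_i\prod_{i<d}y_i. \tag{3}$$

## 4 Theoretical results

**Theorem 1 (Order of a hidden parity).** *For every $d\ge1$:*

*(a) there is a hidden parity of order $d$ with at most $6d^{3/2}$ components;*

*(b) every hidden parity of order $d$ has at least $(d-1)^{3/2}/96$ components.*

*Consequently $d(M)=\Theta(M^{2/3})$.*

The same quantity governs learning.

**Theorem 2 (Sample complexity).** *Let $d=d(M)$.*

*(a) There is $\epsilon_0(M)>0$ such that, for $S>d$, $H\ge d$, $A\ge16$ and $\epsilon\le\epsilon_0(M)$,*
$$N\ge\frac{\lfloor A/2\rfloor^{d}}{144\,\epsilon^2}.$$

*(b) There is an absolute constant $c_0$ such that $N\le C_{M,H,\epsilon}\,(SA)^{c_0d}$ for all $S,A,H,\epsilon$.*

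*Consequently $\chi(M)=\Theta(M^{2/3})$.*

A statistical query of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function to within $\tau$.

**Corollary 1.** *There is an accuracy, depending only on $M$, at which learning mixtures of $M$ products on $\{\pm1\}^n$ in total variation, with probability $2/3$, requires at least $\big(\frac23\binom n{d(M)}-1\big)\tau^2$ queries of tolerance $\tau$.*

**Remark 1.** Theorem 2 determines the exponent of $SA$ up to an absolute factor. The constant in part (b) comes from compactness, and the algorithm is not computationally efficient. The bound of [3] has explicit dependence on $H$ and $\epsilon$, which we do not improve.

## 5 Outline of proofs

### 5.1 Proof sketch of Theorem 1

Part (a) follows from Lemma 2 by convex duality and Carathéodory's theorem.

For part (b), discard components of weight zero and put $n=d-1$. For $B\subseteq[n]$, let
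$$U_B=\operatorname{span}\{v_J:J\subseteq B\}\subseteq\mathbb R^M.$$
By (1),
$$\mathbb E[ff']=\mathbb Ef\;\mathbb Ef'\qquad\text{for }f\in U_B,\ f'\in U_{B'},\ B\cap B'=\emptyset. \tag{4}$$
This keeps the spaces $U_P\cap U_Q$ small on average. The next lemma forces them to grow.

**Lemma 3.** *Suppose $n\ge20$ and $M\le n^2/200$. There is a set $R\subseteq[n]$ with $|R|\ge n/4$ such that, for distinct $i,j\in R$ and subspaces $Y\subseteq U_{R-j}$ and $Y'\subseteq U_{R-i}$ with $1\in Y$,*
$$v_jY+v_iY'\not\subseteq Y+Y'.$$

Appendix A compares the two effects along a random walk.

### 5.2 Proof sketch of Theorem 2

Part (a) is a change-of-measure argument based on (3).

For part (b), first suppose that $\mathbb P$ is known, and put $D=d(M)+1$. A *path* is a sequence $\gamma=(s_1,a_1,\dots,a_H,s_{H+1})$. Its *segment* on an interval $I\subseteq[H]$ consists of the steps in $I$, including both end states. The *table* of a segment is the array
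$$\prod_{h\in I}\frac{1+y_h\mu_m(s_h,a_h)}2,$$
indexed by $m$ and $(y_h)_{h\in I}$.

Let $\theta$ be the true model and $\theta'$ any model with $M$ components. Write $p_\theta(\cdot\mid\gamma)$ for the law of the rewards along $\gamma$, and set
$$\Delta(\gamma)=\|p_\theta(\cdot\mid\gamma)-p_{\theta'}(\cdot\mid\gamma)\|_1.$$

**Lemma 4.** *For every $\alpha>0$ there is $\omega(\alpha)\in(0,\alpha]$, depending only on $\alpha,M,H$, with the following property. Take segments of $\gamma$ on $D$ disjoint intervals. Suppose each has a substitute with the same end states whose true table is entrywise within $\omega(\alpha)$. If $\Delta\le\omega(\alpha)$ on every path obtained by making at least one of these substitutions, then $\Delta(\gamma)\le\alpha$.*

Put $\epsilon_1=\epsilon/(8H2^H)$, $\alpha_H=\epsilon_1$ and $\alpha_{t-1}=\omega(\alpha_t)$. The *key* of a segment records its interval, its end states, and its true table rounded down to multiples of $\alpha_0/3$. There are at most
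$$K=H^2S^2\lceil1+3/\alpha_0\rceil^{M2^H}$$
keys. The learner never needs to know them.

A *library* assigns to each interval $I$ a nonempty set $\Pi_I$ of blind rules for acting during $I$. These rules use only the history within $I$. For a single step, $\Pi_I$ consists of the $A$ constant actions. A key with $|I|\ge2$ is *covered* if some rule in $\Pi_I$, started at the key's first state, produces it with probability at least $\kappa=\epsilon_1/K$.

The exploration policy $\pi_{\rm ex}$ picks a uniformly random partition of $[H]$ into fewer than $2D$ intervals. On each interval it follows a uniformly random library rule.

**Lemma 5.** *Suppose $|\Pi_I|\le L$ for all $I$. If a blind policy $\pi$ produces an uncovered key with probability at most $\epsilon_1$, then*
$$\mathbb E^\pi\Delta\le3\epsilon_1+\Lambda\,\mathbb E^{\pi_{\rm ex}}\Delta,\qquad \Lambda=2\cdot4^H(L/\kappa)^{2D}/\alpha_0.$$

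Thus any policy that separates two models consistent with the data must reach an uncovered key. Adding it to the library makes progress. Appendix B gives the details.

## 6 Discussion

Both the lower and the upper bound for RMMDPs reduce to the largest order of a hidden parity, which is $\Theta(M^{2/3})$. Several questions remain. We have not determined the constants in the exponent, or the largest bias attainable at this order. It is also open whether the exponent $O(M^{2/3})$ can be combined with an $\epsilon^{-2}$ rate, and whether mixtures of products can be learned in time $n^{O(M^{2/3})}$ for fixed $M$ and accuracy.

## A Proof of Theorem 1

**Part (a).** Let $\Phi(v)=(v_B)_{B\ne\emptyset}$ and $V=\operatorname{span}\Phi(\Gamma)$. Linear functionals of $\Phi$ are exactly the multilinear polynomials with $F(0)=0$. Lemma 2 gives three facts.

- We have $\dim V\le(2e+1)d+1\le6d^{3/2}$.
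- A functional that is nonnegative on $\Phi(\Gamma)$ vanishes on $V$. A proper convex cone in $V$ lies in a half-space, so $\Phi(\Gamma)$ generates all of $V$ as a convex cone.
- A functional that vanishes on $V$ also vanishes at the unit vector $\mathbf e_{[d]}$. Hence $\mathbf e_{[d]}\in V$.

By Carathéodory's theorem for cones, $\mathbf e_{[d]}=\sum_m\lambda_m\Phi(v(m))$, with $v(m)\in\Gamma$, $\lambda_m>0$ and at most $\dim V$ terms. Normalize the $\lambda_m$ to sum to one, and multiply all the $v(m)$ by a small positive constant. This gives (1).

**Part (b).** The functions $1,v_1,\dots,v_n$ are nonzero and orthogonal, so $M\ge n+1$. This settles the case $n<144$. For $n\ge144$ we may assume $M\le n^2/200$, since otherwise the bound already holds.

Take $R$ from Lemma 3 and put $r=|R|$. Let $Z(P,Q)=U_P\cap U_Q$. For uniformly random disjoint sets $C,B,B'\subseteq R$ of sizes $c,k,k$, define
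$$g(c,k)=\mathbb E\dim Z(C\cup B,\,C\cup B')-1\ \ge0.$$

*Upper bound on $g$.* Suppose $c\ge1$ and $c+2k\le r/2$. Given $B$ and $B'$, choose $\lfloor(r-2k)/c\rfloor\ge r/(2c)$ random disjoint sets $C_l$ of size $c$ in the rest of $R$.

For $l\ne l'$, the $l$-th space $Z(C_l\cup B,C_l\cup B')$ lies in $U_{C_l\cup B}$, and the $l'$-th lies in $U_{C_{l'}\cup B'}$. By (4), their mean-zero parts are orthogonal. The dimensions of these parts sum to at most $M$, so
$$g(c,k)\le 2cM/r. \tag{5}$$
This also holds for $c=0$, because every element of $U_B\cap U_{B'}$ has variance zero by (4).

*Growth of $g$.* Take $P,Q\subseteq R$ and distinct $i,j\in R\setminus(P\cup Q)$. Put $Y=Z(P+i,Q+i)$ and $Y'=Z(P+j,Q+j)$. Then
$$Y\cap Y'\subseteq Z(P+i,Q+j),\qquad Y+Y'+v_jY+v_iY'\subseteq Z(P+i+j,Q+i+j).$$
By Lemma 3, the dimensions of the two right-hand sides sum to at least $\dim Y+\dim Y'+1$. Averaging gives, for $c\ge1$ and $c+2k<r$,
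$$g(c-1,k+1)+g(c+1,k)\ge2g(c,k)+1. \tag{6}$$

*Comparison.* Start a walk at $(1,0)$, and move from $(c,k)$ to $(c-1,k+1)$ or $(c+1,k)$ with equal probability. Each move increases $c+2k$ by one. Stop when $c=0$ or after $t=\lfloor r/2\rfloor-1$ moves, and let $t_*$ be the number of moves made.

The coordinate $c$ is a martingale, so its final mean is $1$. Hence (5) and (6) give
$$\tfrac12\,\mathbb E\,t_*\le\mathbb E\,g(\text{final point})\le2M/r.$$
By the reflection principle, the walk survives $t$ moves with probability $\binom t{\lfloor t/2\rfloor}2^{-t}\ge1/(2\sqrt t)$. Thus $\mathbb E\,t_*\ge\sqrt t/2$. Since $r\ge n/4$ and $t\ge n/8-2\ge n/9$,
$$M\ge r\sqrt t/8\ge n^{3/2}/96.\qquad\blacksquare$$

## B Proof of Theorem 2

**Part (a).** Use the instances of Section 3.2 with $\beta=5\epsilon$. For small $\epsilon_0(M)$, this bias is attainable and at most $1/2$. There are $q=\lfloor A/2\rfloor^d\ge8$ label sequences. In the *null instance*, all signs $y_1,\dots,y_d$ are fair.

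By (3), the law of the labels under a fixed policy is the same in all these instances. The value of a policy is at most
$$d/2+(\beta/2)\Pr[\text{labels}=a^*].$$
The value $d/2+\beta/2$ is attained by playing $a^*$ and choosing $\sigma_d$ to make (3) positive. An $\epsilon$-optimal policy therefore plays $a^*$ with probability at least $3/5$.

Let $\mathcal E_a$ be the event that the returned policy plays $a$ with probability at least $3/5$. These events are disjoint. Let $N_a$ count the episodes with labels $a$. By averaging, some $a$ satisfies both $\Pr_0[\mathcal E_a]\le2/q\le1/4$ and $\mathbb E_0N_a\le2N/q$.

By (3) and the chain rule, the KL divergence from the null instance to the instance $a^*=a$ is
$$-\tfrac12\ln(1-\beta^2)\,\mathbb E_0N_a\le2\beta^2N/q.$$
Pinsker's inequality gives $2/3-1/4\le\sqrt{\beta^2N/q}$. This is the claimed bound.

**Part (b), known transitions.** For a blind policy $\pi$, let $\rho_\pi$ be the $\ell_1$ distance between the episode laws of two reward models. Thus $\rho_\pi(\theta,\theta')=\mathbb E^\pi\Delta$.

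Put $L=A+K+2$ and $\zeta=\epsilon_1/(2\Lambda)$. Start with one arbitrary rule for each interval of length at least two. Run at most $K+1$ rounds of the following steps.

1. Sample episodes with $\pi_{\rm ex}$ and find $\hat\theta$ with $\rho_{\pi_{\rm ex}}(\hat\theta,\theta)\le\zeta$.
2. Look for a blind $\pi$ and a model $\theta'$ with $\rho_{\pi_{\rm ex}}(\theta',\hat\theta)\le\zeta$ and $\rho_\pi(\theta',\hat\theta)>8\epsilon_1$. If there are none, return an optimal policy for $\hat\theta$.
3. Otherwise add one rule to each $\Pi_I$ with $|I|\ge2$. Started at $s$, this rule draws a fictitious earlier history from $\pi$, conditioned on being at $s$ at the start of $I$, and then follows $\pi$. It acts arbitrarily if that event has probability zero.

*Cost of a round.* Rounding the parameters gives a $\zeta/6$-cover of the models with log-size $O(MSA\log(MH/\zeta))$. For a class of $n_0$ laws, the minimum distance estimate [10, Ch. 6] uses $O(\zeta^{-2}\log(n_0/\delta))$ samples. With probability $1-\delta$, its $\ell_1$ error is at most three times the best in the class plus $\zeta/2$.

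Take $\delta=1/(10(K+1))$. Then step 1 succeeds in all rounds with probability at least $0.9$. Since $L/\kappa\le C_{M,H,\epsilon}(SA)^4$, the total number of episodes is
$$N_0\le C_{M,H,\epsilon}(SA)^{16D+4}.$$

*Termination.* Suppose step 3 is reached. One of $\theta'$ and $\hat\theta$ has $\rho_\pi$-distance more than $4\epsilon_1$ from $\theta$, while both have $\rho_{\pi_{\rm ex}}$-distance at most $2\zeta$ from $\theta$. By Lemma 5, $\pi$ produces an uncovered key with probability more than $\epsilon_1$.

Some uncovered key therefore has probability more than $\kappa$ under $\pi$. Conditioning on its first state cannot lower this probability, so the new rule covers it. This can happen at most $K$ times.

*Correctness.* At termination, $\rho_\pi(\theta,\hat\theta)\le8\epsilon_1$ for every blind $\pi$. Under a general policy $\pi$, the pair $(\gamma,y)$ has probability $\Pr^{\pi_y}[\gamma]\,p_\theta(y\mid\gamma)$, where $\pi_y$ is the blind policy that runs $\pi$ on the fixed rewards $y$.

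Summing over $y$, the episode laws of $\theta$ and $\hat\theta$ are within $8\cdot2^H\epsilon_1$ in $\ell_1$. All values therefore agree to within $\epsilon/2$, and the returned policy is $\epsilon$-optimal.

**Part (b), unknown transitions.** Take $N_0$ for accuracy $\epsilon/2$, and put
$$\xi=\min\{\epsilon/(4H),\,1/(10N_0)\},\qquad \xi'=\xi/(4SH).$$
Ordinary episodic MDPs can be learned to accuracy $\xi'$, with failure probability $\delta$, in $\mathrm{poly}(S,A,H,1/\xi',\log(1/\delta))$ episodes [11]. For each $(h,s)$, use this to find a policy that reaches $s$ at step $h$ with probability within $\xi'$ of the maximum. Run it polynomially many times, followed by each action.

With probability $0.9$, the resulting estimate $\hat{\mathbb P}$ has total variation error at most $\xi/(2H)$ at every state that can be reached at some step with probability at least $2\xi'$. Any policy visits the remaining states with total probability at most $\xi/2$. So replacing $\mathbb P$ by $\hat{\mathbb P}$ changes every episode law by at most $\xi$ in total variation.

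Now run the previous algorithm with $\hat{\mathbb P}$. Except with probability $N_0\xi\le0.1$, the run couples with one in the RMMDP $(\hat{\mathbb P},\theta)$. Values in the two RMMDPs differ by at most $\epsilon/4$. The output is thus $\epsilon$-optimal with probability at least $0.7$, after $C_{M,H,\epsilon}(SA)^{O(D)}$ episodes. Since $D\le2d(M)$, the theorem follows. $\blacksquare$

## C Proof of intermediate lemmas

### C.1 Proof of Lemma 1

A nonconstant monomial restricts to $b^{|B|}/\prod_{i\in B}(x-c_i)$. Partial fractions give the stated form. A real function with a simple real pole is unbounded below, so a lower bound forces every $\phi_i$ to vanish. $\blacksquare$

### C.2 Proof of Lemma 2

The denominators in (2) have $ed$ distinct simple real roots in total. Also $v_i(t)/(2t)\to1$ as $t\to\infty$. Hence $F(v(t))$ is a polynomial of degree at most $d$ plus at most $ed$ simple real pole terms. The coefficient of $t^d$ is $2^d$ times the coefficient of $v_{[d]}$ in $F$.

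Such functions span at most $ed+d+1$ dimensions. By Lemma 1, each $L_{b_j}$ adds at most $d$ more when $F(0)=0$. This proves part 2.

If $F$ is bounded below on $\Gamma$, the pole terms vanish. For $t\in E$, the point $v(t)$ lies on some $L_{b_j}$, at $x=T_e(t)$. So $F(v(t))=F(0)$ by Lemma 1. Since $|E|>d$, the polynomial is constant. This proves part 1. $\blacksquare$

### C.3 Proof of Lemma 3

For distinct $i,j\notin C$, call $(C,i,j)$ *good* if, for some real $a$,
$$U_{C+i+j}=U_{C+i}+(v_i-a)U_{C+j}. \tag{7}$$
This says that some minor, which is a polynomial in $a$, is nonzero. So for a good triple, (7) also holds over an extension field with $a$ transcendental over $\mathbb R$.

**Lemma 6.** *For $j\notin B$, at most $\dim U_{B+j}-\dim U_B$ indices $i\in B$ make $(B-i,i,j)$ bad.*

*Proof.* To each functional $\lambda$ on $U_{B+j}$ that vanishes on $U_B$, associate the multilinear polynomial
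$$f_\lambda(x)=\lambda\Big(v_j\prod_{l\in B}(v_l-x_l)\Big).$$
This map is linear and injective, so its image $V$ has dimension $\dim U_{B+j}-\dim U_B$. If $i$ is bad, then for every real $a$ some nonzero $\lambda$ annihilates the right side of (7). The corresponding $f_\lambda$ is divisible by $x_i-a$.

Let $\mathbb F\subset\mathbb R$ be the field generated by the coefficients of a basis of $V$. Choose reals $(a_l)_{l\in B}$ algebraically independent over $\mathbb F$. Divisibility by $x_i-a_i$ is a linear system over $\mathbb F(a_i)$. For each bad $i$ we therefore find a nonzero $f_i=(x_i-a_i)g_i\in V$, where $g_i$ has coefficients in $\mathbb F(a_i)$ and does not involve $x_i$.

Algebraic independence gives $g_i(a)\ne0$. The gradient of $f_i$ at $a$ is thus a nonzero multiple of the $i$-th unit vector. Hence the $f_i$ are linearly independent. $\blacksquare$

**Step 1: choosing coordinates.** Let $\varphi(b)$ be the mean of $\dim U_B$ over sets of size $b$. It is nondecreasing and at most $M$. The interval $[n/4,n/2]$ contains at least $n/5$ integers, so one of them satisfies
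$$\varphi(b+1)-\varphi(b-1)\le10M/n.$$
By Lemma 6, a random triple with $|C|=b-1$ is bad with probability at most $40M/n^2\le1/5$.

Choose at random a set $C$ of size $b-1$ and an index $o\notin C$. Let $R_0$ be the set of $l$ for which both $(C,l,o)$ and $(C,o,l)$ are good. Let $\delta_0=\dim U_{C+o}-\dim U_C$. Then $\mathbb E|R_0|\ge\frac35\cdot\frac n2$ and $\mathbb E\,\delta_0\le n/20$. Fix $C$ and $o$ with $|R_0|-\delta_0\ge n/4$.

**Step 2: a family of free modules.** Let $\mathcal O=\mathbb R[[z]]$, with fraction field $\mathbb K$. For $B\subseteq R_0$, put
$$\mathcal N_B=(\mathcal O\otimes U_{C\cup B+o})\big/(1-zv_o)(\mathcal O\otimes U_{C\cup B}).$$
Multiplication by $1-zv_o$ is injective modulo $z$. Hence $\mathcal N_B$ is free, and
$$\mathcal N_B/z\mathcal N_B=U_{C\cup B+o}/U_{C\cup B}.$$
In particular, $\mathcal N_\emptyset$ has rank $\delta_0$.

For $B'\subseteq R_0\setminus B$, multiplication by a function in $U_{B'}$ maps $\mathcal N_B$ to $\mathcal N_{B\cup B'}$. These maps are compatible with composition, and their images together generate $\mathcal N_{B\cup B'}$.

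Fix $l\in R_0$.

- Since $(C,l,o)$ is good, some $u_l=v_l-a_l$ maps $\mathcal N_\emptyset$ onto $\mathcal N_{\{l\}}$ modulo $z$. It is then onto, by Nakayama's lemma.
- Since $(C,o,l)$ is good, (7) holds with $a=1/z$. So multiplication by $1$ maps $\mathcal N_\emptyset\otimes\mathbb K$ onto $\mathcal N_{\{l\}}\otimes\mathbb K$.

Multiplying by $U_B$ extends both statements to the maps $\mathcal N_B\to\mathcal N_{B+l}$, for every $B\subseteq R_0-l$. In particular, the rank of $\mathcal N_B$ is nonincreasing in $B$.

Starting from $R=R_0$, delete an element whenever its deletion raises the rank of $\mathcal N_R$. There are at most $\delta_0$ deletions, so the final set has $|R|\ge n/4$. For each $l\in R$, the map $u_l:\mathcal N_{R-l}\to\mathcal N_R$ is then a surjection between free modules of equal rank. It is therefore an isomorphism.

**Step 3: commuting operators.** For $l\in R$, let $W_l$ be the inverse of this isomorphism followed by multiplication by $1$. This is an endomorphism of $\mathcal N_R$. It is onto over $\mathbb K$, and hence injective. For $\eta\in\mathcal N_\emptyset$ and $l\in B\subseteq R$,
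$$W_l(u_B\eta)=u_{B-l}\,\eta\qquad\text{in }\mathcal N_R.$$
Because $\mathcal N_R=u_R\mathcal N_\emptyset$, the $W_l$ commute, and $W_{R\setminus B}(u_R\eta)=u_B\eta$.

It follows that any relation $\sum_B\lambda_Bu_B=0$ in $U_R$ implies $\sum_B\lambda_BW_{R\setminus B}=0$. So there is a well-defined linear map
$$\psi:U_R\to\mathfrak A:=\mathcal O[W_l:l\in R],\qquad\psi(u_B)=W_{R\setminus B}.$$
It satisfies
$$\psi(f)=W_l\,\psi(u_lf)\qquad\text{for }f\in U_{R-l}. \tag{8}$$

We now use the nonzero top moment. Let $P=C\cup R+o$, which omits the index $d$. By (1), the functional $f\mapsto\mathbb E[f\,v_{[d]\setminus P}]$ is nonzero at $v_P$ and vanishes at $v_J$ for every $J\subsetneq P$. It induces a nonzero functional on $\mathcal N_R/z\mathcal N_R$ that annihilates the image of every $W_l$. Hence the $W_l$ generate a proper ideal of $\mathfrak A$.

**Step 4: conclusion.** Suppose that $v_jY+v_iY'\subseteq Y+Y'$. Then also $u_jY+u_iY'\subseteq Y+Y'$.

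Let $\mathfrak I$ be the finitely generated ideal of $\mathfrak A$ generated by $\psi(Y+Y')$. By (8), $\mathfrak I\subseteq(W_i,W_j)\mathfrak I$. Nakayama's lemma gives $W\in(W_i,W_j)$ with $(1-W)\mathfrak I=0$.

The ideal $\mathfrak I$ contains $\psi(1)=\prod_{l\in R}W_l$, which is injective. Hence $W=1$, contradicting Step 3. $\blacksquare$

### C.4 Proof of Lemma 4

Let $I_1,\dots,I_D$ be the intervals, and fix $y\in\{\pm1\}^H$. In the model $\theta'$, let $\nu(m)$ be $w'_m$ times the likelihood of $y$ outside these intervals. Let $G_i(m)$ be the likelihood of $y$ on the $i$-th original segment minus that on its substitute. Put
$$g'_B=\sum_m\nu(m)\prod_{i\in B}G_i(m).$$
Define $g_B$ in the same way for the true model. Writing $\omega=\omega(\alpha)$, we have $|g_B|\le\omega$ for $B\ne\emptyset$.

Let $\gamma^J$ keep the original segments for $i\in J$ and substitute the others. Expanding the product gives
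$$g'_B=\sum_{J\subseteq B}(-1)^{|B\setminus J|}\;p_{\theta'}\Big(\text{rewards equal }y\text{ outside }\textstyle\bigcup_{i\notin B}I_i\ \Big|\ \gamma^J\Big), \tag{9}$$
and likewise for $g_B$. For nonempty $B\ne[D]$, every path in (9) has $\Delta\le\omega$. Hence $|g'_B|\le(2^D+1)\omega$.

The pair $(\nu,G)$ lies in the compact set $[0,1]^M\times[-1,1]^{MD}$. If all these proper moments vanish, then $g'_{[D]}=0$. Otherwise, normalizing $\nu$ would give a hidden parity of order $D>d(M)$. By compactness, $g'_{[D]}\to0$ uniformly as $\omega\to0$.

Finally, (9) with $B=[D]$ gives
$$|p_{\theta'}(y\mid\gamma)-p_\theta(y\mid\gamma)|\le|g'_{[D]}|+2^D\omega.$$
Sum over $y$ and take $\omega$ small enough. $\blacksquare$

### C.5 Proof of Lemma 5

Fix one covering rule for each covered key. Draw $\gamma$ from $\pi$, and work on the event that it has no uncovered key.

For each $I$ with $|I|\ge2$, independently draw a segment $\gamma_I$ from the rule covering the key of $\gamma$ on $I$, conditioned on producing that key. For $|I|=1$, let $\gamma_I$ be the step of $\gamma$ itself. Each partition $\mathcal P$ of $[H]$ into intervals then gives a path $\gamma_{\mathcal P}$ by concatenation. The partition into single steps gives $\gamma$.

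Suppose $\mathcal P$ has fewer than $2D$ parts, and fix a path $\gamma'$. The event $\gamma_{\mathcal P}=\gamma'$ determines the keys on all parts, and hence the rules used. The single steps match with probability at most the product of their transition probabilities. Each longer segment then matches with probability at most $1/\kappa$ times its probability under its rule.

The policy $\pi_{\rm ex}$ selects this partition and these rules with probability at least $2^{-H}L^{-2D}$. Therefore
$$\Pr[\gamma_{\mathcal P}=\gamma']\le2^H(L/\kappa)^{2D}\,{\Pr}^{\pi_{\rm ex}}[\gamma'].$$
By Markov's inequality and a union bound, some such partition has $\Delta(\gamma_{\mathcal P})>\alpha_0$ with probability at most $\frac12\Lambda\,\mathbb E^{\pi_{\rm ex}}\Delta$.

Outside this event, we show by induction on $t$ that $\Delta(\gamma_{\mathcal P})\le\alpha_t$ whenever $\mathcal P$ has $t$ parts. This is immediate for $t<2D$.

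For $t\ge2D$, merge the first $2D$ parts in adjacent pairs, and use $\gamma_I$ as the substitute on each merged interval $I$. Every sampled table is within $\alpha_0/3$ of the corresponding table of $\gamma$, and tables multiply under concatenation. So each substitute's table is within $\alpha_0\le\omega(\alpha_t)$ of the table it replaces.

Any nonempty set of substitutions gives a partition with fewer parts. Its path has $\Delta\le\alpha_{t-1}=\omega(\alpha_t)$, so Lemma 4 completes the induction.

In particular, $\Delta(\gamma)\le\alpha_H=\epsilon_1$. Using $\Delta\le2$ on the two exceptional events proves the lemma. $\blacksquare$

### C.6 Proof of Corollary 1

We use the Fourier argument of [12]. Let $d=d(M)$ and fix an attainable bias $\beta>0$. For $B\subseteq[n]$ of size $d$, the law $2^{-n}(1+\beta y_B)$ is a mixture of $M$ products. Any two of these laws are at total variation distance $\beta/2$. Take the accuracy to be less than $\beta/4$.

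Answer each query $f$ by its mean under the uniform law. This answer is valid for $B$ unless $\beta|\hat f(B)|>\tau$. By Parseval's identity, that happens for at most $\tau^{-2}$ sets $B$.

The final hypothesis is accurate for at most one $B$. So an algorithm making $q$ queries succeeds on a uniformly random $B$ with probability at most $(q\tau^{-2}+1)/\binom nd$. Requiring this to be at least $2/3$ gives the bound. $\blacksquare$
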